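# Order-Optimal Stable Regret in Matching Markets under Indifference

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider bandit learning in a market with $N$ players and $K\ge N$ arms whose preferences may contain ties. Under strict preferences, stable regret $O(K\log T/\Delta^2)$ is attainable without knowing the minimum gap $\Delta$. With ties, the best known bound is $O(NK\log T/\Delta^2)$. We show that the extra factor $N$ is unnecessary. Our first algorithm gives every agent regret $O\big(K(\log T+\log^4(2K/\Delta))/\Delta^2\big)$, even when both sides have unknown preferences. When the arms' rankings are known, a second algorithm lowers the players' coefficient of $\log T$ to $O(N/\Delta^2+K/\Delta)$. Both coefficients are optimal up to constants. The main tool is a **random matching cover**, built from loop-erased random walks, that tests apparent ties using only matchings that are stable if those ties are real.

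## 1 Introduction

A platform that matches workers with firms often has to learn their preferences from the matches it makes. Its usual target is a *stable matching* (Gale and Shapley, 1962). An agent's *stable regret* measures how far her rewards fall below what stability would guarantee her.

The sharpest known algorithms explore until the data certify a stable matching, and then play it. This relies on strict preferences. If a worker values two jobs equally, no finite sample shows that she does. A learner who commits risks linear regret, since an arbitrarily small hidden gap can change another agent's stable partner. A learner who keeps exploring uniformly also incurs linear regret.

The question is whether this difficulty changes the order of the regret. We show that it leaves the order of the $\log T$ term unchanged.

### 1.1 Related work

Das and Kamenica (2005) introduced the learning problem. Liu et al. (2020) defined stable regret and proved an $O(NK\log T/\Delta^2)$ bound for an optimistic algorithm. Sankararaman et al. (2021) proved the lower bound $\Omega(N\log T/\Delta^2+K\log T/\Delta)$.

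For strict preferences, and against the stronger player-optimal benchmark, Zhang et al. (2022) and Kong and Li (2023) obtained $O(K\log T/\Delta^2)$. Kong et al. (2024) obtained $O(N^2\log T/\Delta^2+K\log T/\Delta)$.

The closest result to ours is due to Kong et al. (2025). They allow ties, assume the arms' rankings are known, and prove $O(NK\log T/\Delta^2)$. To our knowledge this is the best bound with ties, and the gap to the lower bound has remained open. We use their benchmark, the least preferred stable partner. Lin et al. (2025) study the most preferred stable partner, which with ties can only be approximated.

Our starting point is the method of Athanasopoulos, George and Dimitrakakis (2026) for identifying the optimal stable matching under strict preferences. They stop when the learned partial preferences admit a *pervasive* stable matching (Rastegari et al., 2014), one that is optimal in every completion. Until then, they sample the unresolved pairs through a *matching cover* obtained from Kőnig's edge-colouring theorem. Basu (2025) uses the related certificate of super stability (Irving, 1994).

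With ties, neither certificate need exist. We replace the single certified matching by a lottery, and require the matching cover to lie within its support.

Two ingredients come from other areas. The lottery is a stable schedule in the sense of Alkan and Gale (2003), and is related to the lotteries of Kesten and Ünver (2015). The cycle weights in Section 4 are the classical circulation weights of a Markov chain (Qian and Qian, 1982).

### 1.2 Contributions

- **Random Matching Covers:** For any fractional perfect matching, we construct a random list of $3K$ matchings in its support. It overuses no pair in expectation, and it hits every set of pairs that satisfies a cut condition with proportional probability.
- **Regret under Two-Sided Uncertainty:** We remove the factor $N$ from the bound of Kong et al. (2025), at the price of a horizon-independent term that is nearly linear in $K$. The guarantee covers both sides of the market.
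- **Extended Exploration Rule:** With known arm rankings, we obtain the optimal coefficient of $\log T$ for the players, for all $N\le K$.
- **Lower Bounds:** A single instance shows that all these coefficients are tight.

Sections 2 and 3 set up the problem. Section 4 constructs the covers, Section 5 gives the algorithms, and Section 6 states the lower bound. All proofs are in the Appendix.

## 2 Background

There are $N$ players and $K\ge\max\{N,2\}$ arms, together called *agents*. A *pair* consists of a player and an arm. Agent $u$ has utility $\mu_u(e)\in(0,1]$ for each pair $e\ni u$, and utility $0$ when unmatched. Utilities may coincide. We write $\mu_u(M)$ for her utility in a matching $M$.

**Definition 2.1 (Stable Matching).** A pair $e$ *blocks* $M$ if $\mu_u(e)>\mu_u(M)$ for both $u\in e$. A matching is *stable* if no pair blocks it.

We add $K-N$ dummy players, whose pairs have utility $0$ for both members. These pairs never block. A perfect matching of the padded market is therefore stable exactly when its real part is.

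For weights $x$ on pairs, $x(S)$ is the total weight of a set $S$ of pairs. For a set $X$ of agents, $\partial X$ is the set of pairs with exactly one member in $X$. A perfect matching is *supported* if all its pairs have $x_e>0$. By Birkhoff's theorem, a doubly stochastic $x$ is the mean of a random supported matching.

### 2.1 Stable Lotteries from Partial Preferences

A *partial ranking* of agent $u$ is an ordered partition of her $K$ pairs into *classes*, best first. Pairs containing a dummy always form a separate last class.

**Example 1.** Two arms both prefer $p_1$ to $p_2$. Player $p_2$ prefers $a_1$, and $p_1$ is indifferent. Both perfect matchings are stable. Each becomes the only stable matching after an arbitrarily small change in $p_1$'s utilities, so neither can ever be certified. Alternating between them is safe: it costs nothing if the tie is real, and it reveals the gap otherwise.

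The next definition extends this alternation to every market.

**Definition 2.2 (Balanced Lottery).** A *balanced lottery* for a profile of partial rankings is a doubly stochastic $x$ together with, for each agent $u$, a *marginal class* $B_u$ with $x(B_u)>0$ and a level $\lambda_u\in(0,1]$, such that

$$x_e=\min_{u\in e}c_u(e),\qquad c_u(e)=\begin{cases}1&e\text{ is ranked before }B_u,\\ \lambda_u&e\in B_u,\\ 0&e\text{ is ranked after }B_u.\end{cases}$$

**Definition 2.3 (Valid Lottery).** The lottery is *valid* if every agent $u$ strictly prefers the pairs before $B_u$ to those in $B_u$, and those in $B_u$ to the pairs after it. It is *exact* if, in addition, each $\mu_u$ is constant on $B_u$.

A pair $f\in B_u$ is *inferior at $u$* if some $e\in B_u$ has $x_e=\lambda_u$ and $\mu_u(e)>\mu_u(f)$.

**Proposition 2.4.** *Every profile of partial rankings has a balanced lottery. If the lottery is valid, every unstable supported matching contains an inferior pair. In particular, if it is exact, all supported matchings are stable.*

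Any instability of a valid lottery is thus witnessed by two pairs that the lottery itself plays.

## 3 Learning Problem

In each round $t\le T$, a platform chooses a matching $M_t$. For each real pair $e\in M_t$ and each $u\in e$, it observes a reward with mean $\mu_u(e)$.

**Assumption 1.** Rewards are $1$-sub-Gaussian. They are i.i.d. over the plays of a pair and independent across pairs.

Let $\underline\mu_u$ be the minimum of $\mu_u(M)$ over stable matchings $M$. The *stable regret* of $u$ and the *binary regret* are

$$R_u(T)=\mathbb E\sum_{t\le T}\big(\underline\mu_u-\mu_u(M_t)\big),\qquad R_{0/1}(T)=\mathbb E\sum_{t\le T}\mathbb I\{M_t\text{ is unstable}\}.$$

The gap $\Delta$ is the smallest nonzero value of $|\mu_u(e)-\mu_u(f)|$ over agents $u$ and real pairs $e,f\ni u$. If there is none, $\Delta=1$. We write

$$\Lambda=\ln(2K/\Delta).$$

The platform knows $T$ but not $\Delta$. All constants in $O(\cdot)$ are absolute.

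**Known rankings.** If the arms' rankings are known, as in Kong et al. (2025), we use their true indifference classes and never estimate their utilities. The gap $\Delta$ is then taken over the players only. All proofs apply unchanged.

## 4 Random Matching Covers

Drawing a fresh matching from $x$ in every round can be too slow. Suppose $K$ agents each have one pair of weight $1/K^2$ that would reveal a gap. Each such pair needs about $K^2/\Delta^2$ rounds to collect $1/\Delta^2$ samples. Repeating each draw many times helps only if these pairs are spread over different matchings, and an arbitrary Birkhoff decomposition may put them all in the same one. The following construction spreads them without knowing which they are.

**Base matching:** Draw a supported matching $M_0$ with mean $x$, and contract each of its pairs to a *node*. Identify the arc $(i,j)$ with the pair formed by the player of node $i$ and the arm of node $j$. Let $P(i,j)$ be its weight under $x$. The loops are the pairs of $M_0$. The matrix $P$ is doubly stochastic, so it splits into irreducible blocks.

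**Cycle weights:** For a nonempty subset $S$ of a block $Q$, let $d(S)$ be the determinant of $I-P$ restricted to $Q\setminus S$, with $d(Q)=1$. For a simple directed cycle $C$ in $Q$, possibly a loop, define

$$\omega_C=P(C)\,\frac{d(C)}{d(\{i\})}.$$

Here $P(C)$ is the product of the arc weights and $i$ is any node of $Q$. Lemma B.1 shows that the choice of $i$ does not matter.

**Sampling the cover:**

1. Include each cycle $C$ an independent $\mathrm{Poisson}(K\omega_C)$ number of times.
2. If some node lies on more than $3K$ included cycles, discard them all.
3. Add loops until every node has in-degree and out-degree $3K$.
4. The arcs now form a $3K$-regular bipartite multigraph on the agents. Split it into $3K$ perfect matchings by Kőnig's theorem.

For a set $D$ of pairs, let $D_X$ consist of those with at least one member in $X$.

**Theorem 4.1.** *For every doubly stochastic $x$, the cover consists of $3K$ supported matchings and has the following properties.*

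*(a) The expected number of its matchings that contain a pair $e$ is at most $4Kx_e$.*

*(b) Let $D$ be a set of pairs, $o$ an agent, and $\eta\in(0,1]$. Suppose every set of agents $X\ni o$ satisfies $x(\partial X)\ge\eta$ or $x(D_X)\ge\eta/K$. Then the cover contains a pair of $D$ with probability at least $\eta/16$.*

## 5 Monitoring Algorithm

### 5.1 Monitoring a Lottery

The monitor plays random covers of a lottery until one of its apparent ties is refuted.

**Partial Preferences:** After $s$ plays of a real pair $e$, its member $u$ has a confidence interval centred at her empirical mean, with radius

$$\rho(s)=\sqrt{2\ln(64K^2s^2)/s}.$$

**Stopping Condition:** The monitor raises an *alarm* as soon as some agent $u$ has two pairs in $B_u$ with disjoint intervals.

> **Algorithm 1: Monitor$(x)$**
>
> Start with no samples, and run the following until the first alarm.
>
> For each epoch $k=0,1,2,\dots$ and each scale $j=0,\dots,k$:
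> 1. Draw $m_{k,j}=\lfloor 2^{k-j}/(j+1)^2\rfloor$ independent covers of $x$.
> 2. Play each matching of each cover $2^j$ times.

Call a set $G$ of pairs *critical* if its pairs share one agent and every supported matching that meets $G$ contains an inferior pair.

**Theorem 5.1.** *(a) If the lottery is exact, Algorithm 1 ever raises an alarm with probability at most $1/8$.*

*(b) For every critical set $G$, the expected number of rounds in which Algorithm 1 plays a pair of $G$ is $O(K\Lambda^3/\Delta^2)$.*

The bound in (b) does not depend on $x(G)$. The alarm may take very long, but only when $G$ is rarely played.

### 5.2 Regret Analysis

We alternate uniform exploration with monitoring. Let $h(\tau)=\lceil 2\tau^{-2}\ln(4K^2T^2)\rceil$. The $K$ *cyclic matchings* send player $i$ to arm $i+r$ modulo $K$, for $r=1,\dots,K$. They cover all pairs.

> **Algorithm 2: Explore and Monitor**
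>
> For each phase $\ell=1,2,\dots$, with $\varepsilon=2^{-\ell}$:
> 1. Play each cyclic matching $h(\varepsilon)$ times and form fresh estimates.
> 2. If two estimates of one agent differ by an amount in $(2\varepsilon,4\varepsilon]$, start the next phase.
> 3. Otherwise, "within $2\varepsilon$" is an equivalence relation on each agent's estimates. Order its classes by value and compute a balanced lottery $x$.
> 4. Run Monitor$(x)$ until its alarm.

**Theorem 5.2.** *In every market, Algorithm 2 satisfies*

$$\max_uR_u(T)=O\!\left(\frac{K\log T+K\Lambda^4}{\Delta^2}\right),\qquad R_{0/1}(T)=O\!\left(\frac{K\log T+K^2\Lambda^4}{\Delta^2}\right).$$

*The maximum is over all players and arms.*

**Remark 5.3.** Suppose the arms' rankings, the players' indices and a random seed are public, and players observe each matching. Then no platform is needed. A player signals step 2 or an alarm by abstaining for a round. All players can announce their classes by patterns of abstention in $K\lceil\log_2K\rceil$ rounds per phase. The expected number of phases is $O(\Lambda)$, so the bounds are unchanged.

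### 5.3 Extended Exploration Rule

When $K\gg N$, most arms are vacant, and a player can sample them without displacing anyone. We exploit this when the arms' rankings are known. A short pilot proposes a lottery, and each pair is then checked only as accurately as validity requires.

> **Algorithm 3: Pilot, Check and Monitor**
>
> For each phase $\ell=1,2,\dots$, with $\varepsilon=2^{-\ell}$ and $\varepsilon'=\varepsilon/\sqrt K$:
> 1. Play each cyclic matching $\lceil 2\ln(64K^3)/\varepsilon'^2\rceil$ times, giving pilot estimates $\tilde\mu$.
> 2. If two estimates of one player differ by an amount in $(2\varepsilon',10\varepsilon]$, start the next phase. Otherwise form classes by "within $2\varepsilon'$". Compute a balanced lottery $x$ and a supported matching $M$.
> 3. Let $\theta_p$ be the smallest pilot estimate in $B_p$. For each pair $e=(p,a)$, set $\tau_e=\max\{\varepsilon,(\theta_p-\tilde\mu_p(e))/10\}$.
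> 4. Rotate the $N$ real players through the $N$ arms they occupy in $M$. Play each rotation $h(\varepsilon)$ times.
> 5. For every other real pair $e=(p,a)$, play $M$ with $p$ moved to $a$, for $h(\tau_e)$ rounds.
> 6. Estimate each pair $e$ from the plays assigned to it in step 4 or 5. If any estimate is more than $2\tau_e$ from its pilot value, start the next phase. Otherwise run Monitor$(x)$ until its alarm.

**Theorem 5.4.** *If the arms' rankings are known, Algorithm 3 gives every player $p$*

$$R_p(T)=O\!\left(\frac{N\log T}{\Delta^2}+\frac{K\log T}{\Delta}+\frac{K^2\log K+K\Lambda^4}{\Delta^2}\right).$$

## 6 Lower bound

Call an algorithm *consistent* if each player's regret is at most $o(T^\gamma)$, for every $\gamma>0$, in every market with unit-variance Gaussian rewards. The player bounds below are essentially those of Sankararaman et al. (2021). We include a proof for completeness.

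**Theorem 6.1.** *For $2\le N\le K$ and $\Delta\le1/4$, there is a market with gap $\Delta$ in which every consistent algorithm satisfies*

$$\liminf_{T\to\infty}\frac{R_{p_N}(T)}{\ln T}\ge\frac{N-1}{4\Delta^2},\qquad \liminf_{T\to\infty}\frac{R_{p_1}(T)}{\ln T}\ge\frac{K-1}{2\Delta},\qquad \liminf_{T\to\infty}\frac{R_{a_1}(T)}{\ln T}\ge\frac{K-1}{4\Delta^2}.$$

*This holds even if the arms' utilities are known.*

Since $R_{0/1}\ge R_{a_1}$, every coefficient of $\log T$ in Theorems 5.2 and 5.4 is optimal up to a constant.

## 7 Conclusion

With ties and an unknown gap, the optimal coefficient of $\log T$ is $\Theta(K/\Delta^2)$ for the worst-off agent and for binary regret. For the players alone, with known arm rankings, it is $\Theta(N/\Delta^2+K/\Delta)$. This closes the gap left by Kong et al. (2025) in the leading term.

We do not claim that the horizon-independent terms are optimal. In particular, the terms quadratic in $K$ in the binary regret and in Theorem 5.4 may be avoidable. We have also not analysed running time.

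## Appendix Outline

- **Appendix A** constructs the balanced lottery.
- **Appendix B** analyses the random cover.
- **Appendix C** analyses the monitor.
- **Appendix D** proves the regret bounds.
- **Appendix E** proves the lower bound.

## A Proof of Proposition 2.4

**Existence.** Let $r_u(e)\in\{1,\dots,q_u\}$ be the index of the class of $e$ in $u$'s ranking. For cutoffs $z_u\in[0,q_u]$, put

$$c_u(e)=\min\{1,\max\{0,z_u-r_u(e)+1\}\},\qquad x_e=\min_{u\in e}c_u(e).$$

The total $\sum_{e\ni u}x_e$ is continuous and nondecreasing in all cutoffs, and it vanishes at $z_u=0$.

Given the cutoffs of the other side, let $u$ *respond* with the least $z_u$ at which her total is $1$, or with $q_u$ if there is none. The response is nonincreasing in the other side's cutoffs. Letting the players respond and then the arms respond is therefore a monotone map on the arms' cutoffs. It has a fixed point by Tarski's theorem.

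At the fixed point all totals are at most $1$, and an agent with a smaller total has $c_u\equiv1$. The two sides have equal size and equal sums of totals. If one agent had total below $1$, so would an agent on the other side. Their pair would have weight $1$, a contradiction. Hence $x$ is doubly stochastic.

Let $B_u$ be the class with index $\lceil z_u\rceil$, and let $\lambda_u=z_u-\lceil z_u\rceil+1$. Then $c_u$ has the required form. Minimality of $z_u$ gives $x(B_u)>0$.

**Stability.** Suppose $e$ blocks a supported matching $M$. Choose $u\in e$ with $x_e=c_u(e)$, and let $f\neq e$ be her pair in $M$.

Since $x_f>0$, the pair $f$ is not ranked after $B_u$. Also $c_u(e)=x_e<1$, so $e$ is not ranked before $B_u$. As $\mu_u(e)>\mu_u(f)$, validity forces $e,f\in B_u$. Thus $x_e=\lambda_u$, and $f$ is inferior at $u$. ∎

## B Analysis of Section 4

### B.1 Cycle weights

An *excursion* from node $i$ is a walk with transition matrix $P$, run from $i$ until its first return. Erase each cycle as soon as it closes. This partitions the steps of the excursion into simple cycles.

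The next lemma is classical (Qian and Qian, 1982). We prove it through the usual formula for loop-erased walks (Lawler and Limic, 2010).

**Lemma B.1.** *For every node $i$ in the block of $C$, the expected number of times that $C$ is erased in an excursion from $i$ is $\omega_C$. Moreover, $\sum_{C\ni e}\omega_C=x_e$ for every pair $e$.*

*Proof.* On an irreducible block, the left and right kernels of $I-P$ are both spanned by the all-ones vector. All entries of its adjugate are therefore equal, so $d(\{i\})$ does not depend on $i$.

For $z\notin S$, Cramer's rule shows that the closed walks at $z$ avoiding $S$ have total weight $d(S\cup\{z\})/d(S)$.

Fix a simple path $\gamma=(z_0,\dots,z_k)$ with $z_0=i$. Consider a walk that has not returned to $i$ and whose loop erasure is $\gamma$. It decomposes uniquely into the arcs of $\gamma$ and, at each $z_m$ with $m\ge1$, a closed walk avoiding $z_0,\dots,z_{m-1}$. The determinants telescope. The expected number of times at which the erased walk equals $\gamma$ is thus

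$$P(\gamma)\,d(\gamma)/d(\{i\}).$$

If $i\in C$, multiplying by the weight of the closing arc gives $\omega_C$. If $i\notin C$, the expected number of erasures is

$$\frac{P(C)}{d(\{i\})}\sum_\gamma P(\gamma)\,d(\gamma\cup C),$$

where $\gamma$ ranges over simple paths from $i$ that meet $C$ exactly at their last node. By the same decomposition, $P(\gamma)d(\gamma\cup C)/d(C)$ is the probability that the walk from $i$, stopped on hitting $C$, has loop erasure $\gamma$. These probabilities sum to $1$, which proves the first claim.

For the second claim, write $e=(i,j)$. An excursion from $i$ can use $e$ only as its first step, and does so with probability $x_e$. ∎

### B.2 Proof of Theorem 4.1

**Load.** Given $M_0$, Lemma B.1 shows that the sampled cycles use a pair $e$ a $\mathrm{Poisson}(Kx_e)$ number of times. They pass through each node a $\mathrm{Poisson}(K)$ number of times.

The added loops contribute at most $3K$ copies of $e$, and only when $e\in M_0$. That event has probability $x_e$. This proves (a), and shows that all matchings in the cover are supported.

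**Escape probability.** Fix $M_0$, and let $i_0$ be the node containing $o$. Let $\kappa$ be the probability that an excursion from $i_0$ uses an arc of $D$. By Lemma B.1,

$$\sum_{C:\,C\cap D\ne\emptyset}\omega_C\ge\kappa.\tag{1}$$

Put $\psi_{i_0}=1$. For $i\neq i_0$, let $\psi_i$ be the probability that the walk from $i$ reaches $i_0$ without using $D$. Conditioning on the first step gives

$$\psi_i-\sum_{j:(i,j)\notin D}P(i,j)\psi_j=\kappa\,\mathbb I\{i=i_0\}.$$

Multiply by $\psi_i$ and sum over $i$. Double stochasticity gives $2\sum_i\psi_i^2=\sum_{i,j}P(i,j)(\psi_i^2+\psi_j^2)$. Hence

$$2\kappa=\sum_{(i,j)\notin D}P(i,j)(\psi_i-\psi_j)^2+\sum_{(i,j)\in D}P(i,j)(\psi_i^2+\psi_j^2).\tag{2}$$

For $t\in[1/2,1]$, let $X_t\ni o$ be the set of agents whose node has $\psi\ge t$. There are two cases.

If $x(D_{X_{1/2}})\ge\eta/K$, the second sum in (2) is at least $\eta/(4K)$.

Otherwise, the hypothesis gives $x(\partial X_t)\ge\eta$ for all $t\in[1/2,1]$. We use a cut argument in the style of Nash-Williams (1959). The values of $\psi$ divide $[1/2,1]$ into at most $K$ intervals, with lengths $l_1,l_2,\dots$. Each interval is spanned by arcs of total weight at least $\eta$. For any arc, $(\psi_i-\psi_j)^2$ is at least the sum of $l_r^2$ over the intervals it spans. Since $\psi_i^2+\psi_j^2\ge(\psi_i-\psi_j)^2$, equation (2) and Cauchy–Schwarz give

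$$2\kappa\ge\eta\sum_rl_r^2\ge\frac{\eta}{4K}.$$

In both cases, $\kappa\ge\eta/(8K)$.

**Hitting probability.** By (1), the number of sampled cycles that meet $D$ is Poisson with mean at least $\eta/8$. Mark these cycles independently so that the marked ones have mean number exactly $\eta/8$. The marked and unmarked cycles are independent.

Exactly one cycle is marked with probability at least $(\eta/8)e^{-1/8}$. By the Poisson Chernoff bound, some node lies on $3K$ or more unmarked cycles with probability at most $K(e^2/27)^K\le0.28$. If the first event occurs and the second does not, nothing is discarded and the cover meets $D$. This has probability at least $\eta/16$. ∎

## C Analysis of Section 5.1

Let $\phi(u)$ be the total weight of the pairs inferior at $u$. We extend functions on agents additively to sets of agents.

### C.1 Critical sets

**Lemma C.1.** *Let $G$ be critical with $w=x(G)>0$. There are an agent $o$ and weights $0\le\alpha(u)\le\phi(u)$, with sum $w/2$, such that*

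$$x(\partial X)\ge\alpha(X^c)\qquad\text{for every }X\ni o.$$

*Proof.* Put $g(X)=x(\partial X)+\phi(X)$. We first show that some agent $o$ has $g(X)\ge w/2$ for all $X\ni o$.

Suppose not. Then the agents can be covered by sets with $g<w/2$. Choose such a family with the smallest sum of cardinalities. Counting pairs shows that

$$g(X\setminus Y)+g(Y\setminus X)\le g(X)+g(Y).$$

If two members of the family intersected, one could therefore be replaced by a smaller set. So the family is a partition.

Fix a part $X$. Let $x'$ be the restriction of $x$ to the pairs inside $X$ that are inferior at neither member. On each side of $X$, the total weight missing from $x'$ is at most $g(X)<1$. The difference of these two deficits equals the difference of the sizes of the two sides, which is an integer. So the sides have equal size and a common deficit $\delta<w/2$.

Add artificial edges of total weight $\delta$ to make $x'$ doubly stochastic on $X$. By Birkhoff's theorem, this is the mean of a random perfect matching of $X$. That matching uses an artificial edge with probability at most $\delta<1$. Hence $X$ has a supported perfect matching with no inferior pair.

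Now let $X$ be the part containing the agent shared by $G$. The random matching uses a pair of $G$ with probability $x'(G)\ge w-\delta>\delta$. In this part we can therefore also require the matching to meet $G$. Joining the matchings of all parts contradicts criticality.

Finally, give each pair $e$ undirected capacity $x_e$, and join each agent $u$ to a sink with capacity $\phi(u)$. Every cut between $o$ and the sink has capacity at least $w/2$. By the max-flow min-cut theorem, there is a flow of value $w/2$ from $o$. Let $\alpha(u)$ be its flow from $u$ to the sink. The net flow across $\partial X$ is $\alpha(X^c)$, which proves the lemma. ∎

### C.2 Proof of Theorem 5.1

**False alarms.** For an exact lottery, an alarm requires some interval to miss its mean. There are at most $2K^2$ reward sequences, so this has probability at most

$$2K^2\sum_{s\ge1}\frac{2}{64K^2s^2}<\frac18.$$

**Required samples.** For (b), draw all reward sequences in advance. The schedule of Algorithm 1 is independent of them, and the alarm only truncates it.

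Let $S_0$ be the least positive integer such that, for every $s\ge S_0$, we have $\rho(s)<\Delta/4$ and every mean of the first $s$ rewards is within $\Delta/4$ of its expectation. Let $S=2^j$ be the least power of two with $S\ge S_0$. The alarm has occurred by the time two pairs of some $B_u$ with different utilities have each been played $S$ times.

The condition on $\rho$ holds for $s\ge C\Lambda/\Delta^2$, where $C$ is an absolute constant. For such $s$,

$$\Pr(S_0>s)\le4K^2\sum_{s'\ge s}e^{-s'\Delta^2/32}\le256K^2\Delta^{-2}e^{-s\Delta^2/32}.$$

Thus $S$ is stochastically dominated by $C'\Delta^{-2}(\Lambda+Z)$, where $C'$ is an absolute constant and $Z$ is a standard exponential variable. It follows that

$$\mathbb E\big[S(j+1)^2\big]=O(\Lambda^3/\Delta^2).\tag{3}$$

From now on we condition on the rewards, so $j$ is fixed.

**One epoch.** If $w=x(G)=0$, then $G$ is never played. Otherwise take $o$ and $\alpha$ from Lemma C.1, and put $m=\lceil600/w\rceil$. Consider an epoch with at least $2m$ covers at scale $j$.

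Call $u$ *covered* if one of the first $m$ covers contains a pair of $B_u$, and fix one such pair $b_u$. If $\alpha(u)>0$, then $x(B_u)\ge\phi(u)\ge\alpha(u)$. So Theorem 4.1(b) applies to the set $B_u$ and the agent $u$, with $\eta_u=\min\{1,K\alpha(u)\}$.

Agent $u$ is therefore uncovered with probability at most $\exp(-m\eta_u/16)\le6/(m\eta_u)$. Summing over the $2K$ agents,

$$\mathbb E[\alpha(\text{uncovered})]\le\frac6m\sum_u\Big(\alpha(u)+\frac1K\Big)\le\frac{15}{m}.$$

By Markov's inequality, $\alpha(\text{covered})\ge w/4$ with probability at least $9/10$. Fix first $m$ covers for which this holds.

For covered $u$, define

$$D^u=\{e\in B_u:\mu_u(e)\ne\mu_u(b_u)\}.$$

We claim that $x(D^u)\ge\phi(u)/K$.

- If $D^u$ contains a pair of weight $\lambda_u$, the claim follows from $\phi(u)\le x(B_u)\le K\lambda_u$.
- Otherwise, every pair of $B_u$ with weight $\lambda_u$ has the same utility as $b_u$. Every pair inferior at $u$ then lies in $D^u$.

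Let $D$ be the union of the sets $D^u$, and take any $X\ni o$.

- If the covered agents outside $X$ have $\alpha$-weight at least $w/8$, then $x(\partial X)\ge w/8$ by Lemma C.1.
- Otherwise, the covered agents inside $X$ have $\alpha$-weight at least $w/8$. A pair lies in at most two sets $D^u$, so $x(D_X)\ge w/(16K)$.

Theorem 4.1(b) thus applies with $\eta=w/16$. The next $m$ covers all miss $D$ with probability at most $\exp(-mw/256)<1/10$.

If one of them meets $D$, then some $b_u$ and some pair of $D^u$ have each been played $S$ times. This forces the alarm. Hence each such epoch forces the alarm with probability at least $3/4$, independently of the other epochs.

**Total cost.** The first epoch $k_0$ with $m_{k_0,j}\ge2m$ satisfies $2^{k_0}\le4mS(j+1)^2$. By Theorem 4.1(a), the expected number of rounds of a full epoch $k$ that use $G$ is at most

$$\sum_{j'\le k}m_{k,j'}\,2^{j'}\cdot4Kw\le7Kw\,2^k.$$

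This number is independent of the earlier epochs. The expected total is therefore at most

$$7Kw\Big(\sum_{k\le k_0}2^k+\sum_{k>k_0}2^k4^{-(k-k_0)}\Big)\le21Kw\,2^{k_0}=O\big(KS(j+1)^2\big),$$

since $mw\le601$. Taking expectations over the rewards and applying (3) proves (b). ∎

## D Regret bounds

Assume $T\ge\max\{K,8\}$, as otherwise the bounds are trivial. Then $h(\tau)=O(\tau^{-2}\log T)$ for $\tau\le1$. Let $\ell^*$ be the first phase with $\varepsilon<\Delta/12$.

For both algorithms, we show that a phase $\ell\ge\ell^*$ is followed by another with conditional probability at most $3/16$. Summing over the phases that are reached, this gives

$$\mathbb E\sum_\ell1=O(\Lambda),\qquad\mathbb E\sum_\ell2^\ell=O(1/\Delta),\qquad\mathbb E\sum_\ell4^\ell=O(1/\Delta^2).\tag{4}$$

### D.1 Proof of Theorem 5.2

**Correctness.** Call a phase *accurate* if all its estimates are within $\varepsilon$ of the true means. Given the past, this fails with probability at most $T^{-2}$. There are at most $T$ phases, each costing at most $T$. Inaccurate phases therefore contribute at most $1$ in expectation.

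In an accurate phase that reaches step 3, estimates in different classes are more than $4\varepsilon$ apart. So the lottery is valid.

If also $\ell\ge\ell^*$, tied pairs have estimates within $2\varepsilon$, and untied pairs have estimates more than $4\varepsilon$ apart. Step 3 is then reached, and the lottery is exact. By Theorem 5.1(a), such a phase ends with probability at most $1/8+T^{-2}\le3/16$. This proves (4).

**Regret.** By (4), step 1 takes $O(K\log T/\Delta^2)$ rounds in expectation.

Consider a valid lottery and an agent $u$. She has positive regret only when the matching meets

$$G=\{e\ni u:\mu_u(e)<\underline\mu_u\}.$$

Every such matching is unstable, so $G$ is critical by Proposition 2.4. By Theorem 5.1(b), monitoring costs her $O(K\Lambda^3/\Delta^2)$ per phase. With (4), this proves the first bound.

For the second bound, the set of pairs inferior at a given agent is critical. Every unstable supported matching meets one of these $2K$ sets. Apply Theorem 5.1(b) to each of them, and use (4) again. ∎

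### D.2 Proof of Theorem 5.4

**Correctness.** Call the pilot *accurate* if all its errors are at most $\varepsilon'$. This fails with probability at most $1/(32K)$. Call the check *accurate* if the error on each pair $e$ in step 6 is at most $\tau_e$. Given the pilot, this fails with probability at most $T^{-2}$. As before, phases with an inaccurate check contribute at most $1$ in expectation.

Suppose an accurate check is passed. Then $|\mu_p(e)-\tilde\mu_p(e)|\le3\tau_e$ for all pairs, whether or not the pilot was accurate. Consequently:

- Pairs in $B_p$ have utility in $[\theta_p-3\varepsilon,\theta_p+5\varepsilon]$.
- Earlier pairs have utility above $\theta_p+7\varepsilon$.
- A later pair has $\theta_p-\tilde\mu_p(e)=10\tau_e$, so its utility is at most $\theta_p-7\varepsilon$.

The lottery is therefore valid.

If $\ell\ge\ell^*$ and both stages are accurate, steps 2 and 6 are passed and the lottery is exact. Such a phase thus ends with probability at most $1/8+1/(32K)+T^{-2}\le3/16$. This proves (4).

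**Regret outside step 5.** By (4), the pilots cost $O(K^2\log K/\Delta^2)$, and step 4 costs $O(N\log T/\Delta^2)$. Monitoring costs $O(K\Lambda^4/\Delta^2)$, as in Appendix D.1.

**Regret in step 5.** This step lasts at most $NKh(\varepsilon)$ rounds. We distinguish three cases.

1. *The pilot is inaccurate.* This has probability at most $1/K$, so the expected cost is at most $Nh(\varepsilon)$ per phase. By (4), the total is $O(N\log T/\Delta^2)$.

2. *The phase has $\Delta\le4\varepsilon'$.* Then $\varepsilon\ge\Delta\sqrt K/4$. The geometric sum of $NKh(\varepsilon)$ over these phases is $O(N\log T/\Delta^2)$.

3. *The pilot is accurate and $\Delta>4\varepsilon'$.* The classes are then the true indifference classes, so the lottery is exact and $M$ is stable. Player $p$ has positive regret only when she is moved. Since $x(B_p)>0$, some supported matching gives her a pair of $B_p$. That matching is stable, so $\underline\mu_p\le\theta_p+\varepsilon'$. Moving her to $e$ therefore costs at most $10\tau_e+2\varepsilon'\le12\tau_e$ per round. As $\varepsilon\le\tau_e\le1$, her cost in the phase is at most
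$$\sum_{e\ni p}12\tau_e\,h(\tau_e)=O(K\log T/\varepsilon).$$
By (4), the total is $O(K\log T/\Delta)$.

Adding the terms proves the theorem. ∎

## E Proof of Theorem 6.1

**Instance.** All rewards are independent unit-variance Gaussians, with the following means.

- For $i<N$, player $p_i$ values $a_i$ at $1/2+\Delta$. Player $p_N$ values $a_N$ at $1$. All other player utilities are $1/2$.
- Every arm values $p_1$ at $1$. For $1<i<N$, arms $a_i$ and $a_N$ value $p_i$ at $1/2$. All other arm utilities are $1/4$.

A stable matching must contain $(p_1,a_1)$, then each $(p_i,a_i)$ with $1<i<N$, and then $(p_N,a_N)$. So the benchmark of every player, and of $a_1$, is her highest utility.

**Alternatives.** Call $e=(p,a)$ a *probe* if it is $(p_1,a_j)$ with $j\ge2$, or $(p_i,a_N)$ with $1<i<N$. Form an alternative market by raising $\mu_p(e)$ to $1/2+2\Delta$. The same reasoning shows that every stable matching of this market contains $e$.

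Let $n_e$ be the number of plays of $e$. In the original market, each play costs $p$ exactly $\Delta$. In the alternative, each round without $e$ costs her at least $\Delta$. Her regret in a round is never negative in either market.

The divergence between the two laws of the history is $2\Delta^2\,\mathbb E[n_e]$. The Bretagnolle–Huber inequality states that $\mathbb P(A)+\mathbb P'(A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ for every event $A$ (Lattimore and Szepesvári, 2020, Theorem 14.2). Take $A=\{n_e\ge T/2\}$, and write $R'_p$ for the regret in the alternative. Then

$$R_p(T)+R'_p(T)\ge\frac{\Delta T}{4}\exp\big(-2\Delta^2\,\mathbb E[n_e]\big).$$

Consistency now gives $\liminf_T\mathbb E[n_e]/\ln T\ge1/(2\Delta^2)$ for every probe.

**Regret.** There are $N-1$ probes at $a_N$, and each play of one costs $p_N$ at least $1/2$. There are $K-1$ probes at $p_1$, and each play of one costs $p_1$ exactly $\Delta$ and costs $a_1$ at least $1/2$. Probes that share an agent are played in different rounds. Summing gives the three bounds. ∎
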